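# THE PRICE OF TRANSITIVITY: TIGHT BOUNDS FOR FEATURE-BASED ALIGNMENT OF MANY ECOLOGICAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise alignments of food webs define ecological roles across sites only if they are transitive. We determine how much alignment quality transitivity can cost. We work with the feature term of the Wasserstein Motifs objective (α = 0), with unit masses, a metric dissimilarity and a penalty for unaligned species. The goal is a random, exactly transitive family of one-to-one alignments whose expected cost is within a fixed factor of the optimum for every pair of sites.

For arbitrarily many sites with at most $n$ species each, the best worst-case factor is $\Theta(\log n)$ for ultrametrics, $\Theta(\log^2 n)$ for $\ell_1$ features of unrestricted dimension, and $\Theta(\log n\log M)$ for general metrics on $M\ge n$ points. For three-node motif role profiles under the Manhattan or square-root correlation distance, $O(\log n)$ suffices. The lower bounds come from an inequality on six sites. It also gives the tight bound $\Omega(\log(1/\eta))$ for strongly history-independent storage allocation at load $1-\eta$, removing the $\log\log$ gap left by Kuszmaul (2023).

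## 1 INTRODUCTION

Food webs from different places contain different species, yet ecologists expect the same roles to recur. Mora et al. (2018) searched for these roles by aligning webs in pairs, and used the transitivity of the alignments as evidence for a common backbone. The *Wasserstein Motifs* paper (WM; see also Xu et al., 2026) recast pairwise alignment as a transport problem. It also solves each pair separately and scores transitivity afterwards.

This leaves a basic question open. If species $u$ plays the role of $v$, and $v$ that of $w$, then $u$ should play the role of $w$. Can this be enforced on all triples while every pair of sites remains nearly optimally aligned?

Permutation synchronization (Pachauri et al., 2013) and multi-dimensional assignment (Bandelt et al., 1994) enforce transitivity, but they optimize an aggregate over pairs. Two almost identical sites may therefore be aligned badly. Simultaneous couplings do control each pair (Kleinberg & Tardos, 2002; Charikar, 2002). They lose a constant factor on ultrametrics and $\Theta(\log M)$ on $M$-point metrics (Li & Anantharam, 2019). However, a draw from a coupling selects only one species per site. It does not give distinct roles to all species at once.

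The closest earlier work is on history-independent allocation (Naor & Teague, 2001), which corresponds to the 0/1 dissimilarity. There, Berger et al. (2022) obtained the upper bound $O(\log n)$, and Kuszmaul (2023) proved the lower bound $\Omega(\log n/\log\log n)$. We know of no earlier tight bound in that case, or for the metric classes below.

*This paper makes three contributions:*

1. *The price of transitivity:* For the feature-only objective, we determine the worst-case order of the price for ultrametrics, $\ell_1$ features and general finite metrics (Theorem 1). In the first and last cases it exceeds the price of simultaneous coupling by a factor $\Theta(\log n)$.
2. *Motif profiles:* In fixed dimension we bound the price by the logarithm of the aspect ratio. This gives $O(\log n)$ for motif role profiles under two natural metrics (Theorem 2 and Corollary 1).
3. *A six-site obstruction:* We prove an inequality that adds a constant amount of relabeling at every scale (Proposition 1). It also settles the order of the cost of history-independent allocation (Corollary 2).

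**Notations:** We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i\le n}1/i$. For multisets, $+$ is union with multiplicity, and $S\cap B$ is the part of $S$ lying in the set $B$. Constants in asymptotic notation are absolute unless subscripted.

## 2 TRANSITIVE ALIGNMENT OF FEATURED NETWORKS

A *pool* is a finite metric space $(Z,d)$ of possible feature values. A *site* is a multiset of points of $Z$, with one point per species. We set $\alpha=0$ in the WM objective, so links matter only through the features, as they do in motif profiles. The ablation in WM (Appendix A.7) reports comparable results for this case on most tasks.

With unit masses, an alignment of sites $S,S'$ is a nonnegative matrix $T$ with row and column sums at most one. Its cost is

$$c(T)=\sum_{u\in S,\,v\in S'}T_{uv}\,d(u,v)+\frac{\epsilon}{2}\Big(|S|+|S'|-2\|T\|_1\Big).\tag{1}$$

This is the WM objective plus the constant $\frac\epsilon2(|S|+|S'|)$, so each unaligned species costs $\epsilon/2$. Let $W(S,S')=\min_Tc(T)$. Since the bipartite matching polytope is integral, a partial matching attains the minimum.

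**Definition 2.1** (Transitive family). *A family of partial matchings, one for each pair of sites, is transitive if any two distinct species aligned to a common species are aligned to each other.*

Equivalently, the transitivity score of WM (Definition 4.3) equals one wherever it is defined. The relation "equal or aligned" is then an equivalence relation, and we call its classes *roles*. A transitive family thus amounts to giving the species of each site distinct roles and aligning species of equal role.

**Definition 2.2** (Price of transitivity). *The price $\Pi(Z,n,\epsilon)$ is the least $D\ge1$ for which some random transitive family, defined on all sites of size at most $n$, satisfies*
$$\mathbb E\,c(T^{S,S'})\le D\cdot W(S,S')\qquad\text{for all }S,S'.$$

Any dataset drawn from the pool inherits this guarantee, however many sites it has. Since (1) is affine, the averages $\mathbb E\,T^{S,S'}$ are non-deterministic alignments in the sense of WM that satisfy the same cost bound.

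**Theorem 1.** *Let $n\ge2$ and $\epsilon>0$. The supremum of $\Pi(Z,n,\epsilon)$ is*

*(a) $\Theta(\log n)$ over ultrametric pools;*

*(b) $\Theta(\log^2n)$ over finite subsets of $\ell_1$, of unrestricted size and dimension;*

*(c) $\Theta(\log n\log M)$ over metric pools with at most $M$ points, for $M\ge n$.*

Taxonomic distances fall under (a). The upper bound in (b) covers Euclidean and angular distances, which embed isometrically in $\ell_1$ on finite sets. The lower bounds use exponentially many sites and freely chosen features. We do not claim that these features arise as motif profiles.

### 2.1 COMPUTATION OF TRANSITIVE ALIGNMENTS

Each site receives its roles without reference to the other sites, using only the pool and shared randomness. The basic step is *serial dictatorship*, a repeated form of min-wise sampling (Broder, 1997).

Its input is a finite set $J$ of integer *positions* and $t$ *options* with capacities $a\in\mathbb Z_+^t$, where $|J|\le\|a\|_1$. Each position has an independent uniformly random preference order on the options. In increasing order, each position takes a seat at its favorite option that is still open. Runs on different inputs share the same preferences.

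**Lemma 1.** *(i) For inputs $(J,a)$ and $(J',a')$, the expected number of positions in $J\cap J'$ that receive different options is at most $H_t\,(|J\triangle J'|+\|a-a'\|_1)$.*

*(ii) Let $J=[r]$, and let $r$ options have capacity one and the rest zero. Add position $r+1$ and give one more option capacity one. Each old option then changes position with probability at most $\ln(r+1)/r$.*

**The merging construction.** Take nested partitions of $Z$ that become finer as the level $h$ increases and end in singletons. For each site $S$ and cell $B$, we define a list $\sigma_{S,B}$ of the elements of $S\cap B$:

1. At the last level, list the copies of the single point.
2. At any other level, create a *ticket* $(B',j)$ for each child $B'$ of $B$ and each $j\le|S\cap B'|$.
3. Let positions $1,\dots,|S\cap B|$ choose tickets by serial dictatorship. Preferences range over all possible tickets and are independent across cells and levels.
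4. Put $\sigma_{S,B'}(j)$ in the position that holds ticket $(B',j)$.

For lists of equal length, write $\operatorname{dist}(\sigma,\tau)=\sum_jd(\sigma(j),\tau(j))$. Fix a multiset $R$ with $|R|<n$. Let $a_h(x)$ be the mean distance from $x$ to the elements of $R$ in its level-$h$ cell, or zero if there are none.

**Lemma 2.** *Let $B$ be the level-$l$ cell of $x$, and let $(\sigma_{R,B},x)$ denote $\sigma_{R,B}$ with $x$ appended. Then*
$$\mathbb E\operatorname{dist}\big((\sigma_{R,B},x),\sigma_{R+x,B}\big)\le2\ln n\sum_{h\ge l}a_h(x).\tag{2}$$
*If also $y\in B$, and $B^\circ$ is $B$ or an ancestor of $B$, then*
$$\mathbb E\operatorname{dist}(\sigma_{R+x,B^\circ},\sigma_{R+y,B^\circ})\le d(x,y)+2\ln n\sum_{h\ge l}\big(a_h(x)+a_h(y)\big).\tag{3}$$

For $\ell_1$, we take the partitions from random coordinate cuts and charge the sum in (3) to the shrinking population of the cells. This charging idea is due to Chen et al. (2022). We use it in continuous time, with a random offset of the scales.

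### 2.2 MOTIF ROLE PROFILES

The *aspect ratio* $\Phi$ of a pool is its diameter divided by its smallest positive distance. In fixed dimension we use a second construction, which passes positions down randomly shifted grids (Indyk & Thaper, 2003).

**Theorem 2.** *Let $Z\subset\mathbb R^p$ carry the Manhattan or Euclidean distance and have aspect ratio $\Phi$. Then $\Pi(Z,n,\epsilon)=O_p(\log(2\Phi))$ for all $n$ and $\epsilon$.*

**Corollary 1.** *Let the features be the 30-dimensional three-node motif role profiles of webs with at most $n$ species. Under the Manhattan distance, the price is $O(\log n)$. The same holds for nonconstant profiles under $\sqrt{1-\rho}$, where $\rho$ is Pearson correlation and profiles with $\rho=1$ are identified.*

**Remark 2.1.** *Both the triangle inequality and the randomness are needed for bounds that depend only on $n$.* Take $N\ge3$ sites $\{z_j,-z_j\}$, where $z_j$ is a centered unit vector at angle $\pi j/N$ in a fixed plane. Following nearest neighbors once around the cycle exchanges the two species. Every transitive family therefore pays at least $\min\{1,\epsilon\}$ on one of the $N$ consecutive pairs.

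Under $1-\rho$, the dissimilarity of Mora et al., each such pair has optimum $O(N^{-2})$. The price is then unbounded even with randomness. Under $\sqrt{1-\rho}$ the optimum is $O(N^{-1})$, so no single non-random family achieves a bounded factor. This is the familiar obstruction to continuous canonicalization (Dym et al., 2024).

## 3 OBSTRUCTIONS TO TRANSITIVITY

Fix at least $2m$ pairwise disjoint $k$-point subsets of the pool, called *guilds*. Consider the sites made of $m$ distinct guilds, and fix a transitive family on them. The *content* of a role at a site is the point that occupies it, or the symbol "vacant".

Take a uniformly random pair of such sites that have exactly $m-u$ guilds in common. Let $D_u$ be the expected number of roles whose contents differ. Let $U_u$ be the expected number of roles vacant at exactly one of the two sites.

**Proposition 1** (Six-site inequality). *For $1\le u\le m/2$,*
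$$\frac{D_u}{u}-\frac{D_{2u}}{2u}\ \ge\ \max\Big\{0,\ \frac k3-\frac{U_{2u}}{12u}\Big\}.\tag{4}$$
*Consequently, with $L=\lfloor\log_2m\rfloor$,*
$$D_1+\frac L6\,U_1\ \ge\ k\Big(1+\frac L3\Big).\tag{5}$$

The proof compares the edges and diagonals of an octahedron of sites, in the spirit of Enflo's (1969) inequality for cubes. The positive gain comes from the fact that a species holds only one role at each site.

**Proposition 2.** *Let $n\ge2$ and $\epsilon\ge2$, and let $Z$ have at least $2n$ points, all at distance one. Then $\Pi(Z,n,\epsilon)=\Theta(\min\{\epsilon,\log n\})$.*

Inequality (5) concerns the replacement of a guild by an unrelated one. If guilds mix rapidly under small moves, then even a small move must cause comparable relabeling. This produces the second logarithm.

**Proposition 3.** *Let $m\ge2$, $mk\le n$, $L=\lfloor\log_2m\rfloor$, $r>0$ and $0<\gamma\le1$. Suppose a nonempty family of disjoint $k$-point guilds has these properties:*

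1. *It carries a symmetric Markov chain with second eigenvalue at most $1-\gamma$. Each step can be realized by a bijection that moves every point by at most one.*
2. *Distinct points of a guild are at distance at least $r$.*
3. *Two independent uniform guilds are at set distance less than $r$ with probability at most $\beta:=\gamma/(36m^3)$.*

*Then $\Pi(Z,n,\epsilon)\ge\gamma rL/12$ whenever $\epsilon\ge r(2+L/3)$.*

We apply this to vertices of an expander and to cosets of a linear code. The coset construction is that of Khot & Naor (2006).

## 4 HISTORY-INDEPENDENT ALLOCATION

An allocation rule stores a set of keys in an array, with at most one key per cell. It is *strongly history independent* if the layout depends only on the current set and on random bits fixed in advance. Its cells behave like roles, so (4) applies.

**Corollary 2.** *Suppose such a rule stores every set of at most $n$ keys, from a universe of at least $2n$ keys, in $n+s$ cells. Then some insertion or deletion changes at least $\frac1{12}\log_2\frac n{s+1}$ cells in expectation.*

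For an array of $N$ cells at load $1-\eta$, with $1/N\le\eta\le1/2$, the cost is therefore $\Omega(\log(1/\eta))$. This matches the upper bound of Berger et al. (2022). It improves the lower bound of Kuszmaul (2023) by a factor $\log\log(1/\eta)$.

## 5 CONCLUSIONS AND FUTURE WORK

For feature-based alignment with $\ell_1$ dissimilarities, exact transitivity costs a factor $\Theta(\log^2n)$ in the worst case, however many webs are compared. For motif profiles under the metrics of Corollary 1, one logarithm suffices.

We have not treated the structural term ($\alpha>0$) or unequal species weights, and we have not shown that Corollary 1 is tight. For Euclidean features of unrestricted dimension, our proofs place the worst-case price between $\Omega(\log^{3/2}n)$ and $O(\log^2n)$. Its exact order remains open.

# A PROOF OF CLAIMS

## A.1 PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* First compare two runs with the same positions and with capacities $a$ and $a+e_i$. At all times, the larger run has the remaining seats of the smaller run plus one extra seat. Call the option of that seat *marked*.

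A position is treated differently exactly when it takes the last seat of the marked option in the larger run. In the smaller run it then takes its second favorite among the options that were open in the larger run. That option becomes marked.

Extend the larger run by dummy positions until all seats are taken, and condition on all its choices. This fixes the order in which the options close. For each position, the conditioning specifies only its favorite within a given set. The second favorites therefore remain independent and uniform among the other open options.

Let $E_j$ be the expected number of further disagreements when the marked option is the $j$-th from last to close. The last option is closed by a dummy position, so $E_1=0$. For $j>1$,
$$E_j\le1+\frac1{j-1}\sum_{j'<j}E_{j'}.$$
By induction, $E_j\le H_{j-1}$. Adding one seat thus changes at most $H_t$ positions in expectation.

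Deleting a position leaves one extra seat for the later positions. Conditioning on the run up to and including that position, the same bound applies. Both inputs in (i) can be transformed into $(J\cap J',\max(a,a'))$ by these two operations, which proves (i).

For (ii), a position that faces $j$ options in the larger run picks the marked one with probability $1/j$. The expected number of changed positions in $[r]$ is thus $\sum_{j=2}^{r+1}1/j\le\ln(r+1)$. This is also the expected number of old options that move, and by symmetry each is equally likely to move. ∎

*Proof of Lemma 2.* We use induction upward from the last level, where (2) is trivial. Let $B'$ be the child of $B$ that contains $x$. Form an intermediate list using the ticket assignment of $R+x$ in $B$, but with $(\sigma_{R,B'},x)$ in place of $\sigma_{R+x,B'}$. Its distance to $\sigma_{R+x,B}$ equals the distance between these two child lists, which is bounded by induction.

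The intermediate list and $(\sigma_{R,B},x)$ arrange the same tickets, carrying the same points, and the new ticket carries $x$. By the triangle inequality through $x$, their distance is at most $2\sum d(z,x)$, summed over the points $z$ on old tickets that move. By Lemma 1(ii), its expectation is at most $2\ln n\cdot a_l(x)$. This proves (2).

Every proper ancestor of $B$ has the same tickets for $R+x$ as for $R+y$. Hence the distance in (3) equals $\operatorname{dist}(\sigma_{R+x,B},\sigma_{R+y,B})$. Apply (2) to $x$ and to $y$, and note that the two appended lists are at distance $d(x,y)$. ∎

## A.2 PROOF OF THEOREM 1: UPPER BOUNDS

**Ultrametrics.** Let the level-$h$ cells be the closed balls of radius $\epsilon2^{-h}$, for $h\ge0$. Give the species in position $j$ of the level-zero cell $B$ the role $(B,j)$.

Since $B$ has diameter at most $\epsilon$, placing "vacant" at distance $\epsilon/2$ from its points yields a metric. The cost (1) is a sum of such metrics over roles, so it satisfies the triangle inequality on sites.

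We have $a_h\le\epsilon2^{-h}$. By (2), an insertion or deletion has expected cost at most $\epsilon/2+4\epsilon\ln n$. If $0<d(x,y)\le\epsilon$, the last common level $l$ of $x$ and $y$ satisfies $\sum_{h\ge l}\epsilon2^{-h}<4d(x,y)$. By (3), replacing $x$ by $y$ has expected cost at most $(1+16\ln n)\,d(x,y)$.

An optimal matching uses no pair farther apart than $\epsilon$. Following it by deletions, then replacements, then insertions, gives
$$\Pi(Z,n,\epsilon)\le1+16\ln n.\tag{6}$$

**General metrics.** By Fakcharoenphol et al. (2004), every metric on at most $M$ points admits a random ultrametric $d'\ge d$ with $\mathbb E\,d'\le O(\log M)\,d$. Sample $d'$ and apply (6). Costs under $d$ are at most costs under $d'$. Evaluating a $d$-optimal matching under $d'$ gives $\mathbb E\,W_{d'}\le O(\log M)\,W_d$, which proves the bound.

**Subsets of $\ell_1$.** We first construct random lists $\sigma_S$ for the $n$-element multisets of any finite subset of $\ell_1$. Their expected distance will be at most
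$$K_n:=1+4(1+eH_n)\ln n$$
times the cost of an optimal perfect matching.

Embed the set isometrically in a finite cube with metric $\sum_iw_i|x_i-y_i|$, where $x_i,y_i\in\{0,1\}$ and $w_i>0$. We work on the whole cube. Give coordinate $i$ an independent exponential clock $\tau_i$ of rate $w_i$. Let $t_h=e^{h+\theta}$ for $h\in\mathbb Z$, with $\theta$ independent and uniform on $[0,1]$.

Two points share a level-$h$ cell if they agree on every coordinate with $\tau_i\le t_h$. Apply the merging construction between the last trivial partition and the first partition into singletons, and let $\sigma_S$ be the list at the root.

By the triangle inequality, it suffices to treat $R+x$ and $R+y$ where $x,y$ differ only in coordinate $i$. Their last common level $l$ is given by $t_l<\tau_i\le t_{l+1}$.

For a multiset $Q$ with $|Q|\le n$, let $Q_t$ consist of its points that agree with $x$ on all $j\ne i$ with $\tau_j\le t$. Let $A_t(Q)$ be the mean of $\sum_{j\ne i}w_j|z_j-x_j|$ over $z\in Q_t$, or zero if $Q_t$ is empty.

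A clock $j\ne i$ that has not yet rung rings at rate $w_j$ and removes the points with $z_j\ne x_j$. So $A_t(Q)$ is the expected rate of relative decrease of $|Q_t|$. Since $(N-N')/N\le H_N-H_{N'}$ for integers $N>N'\ge0$,
$$\mathbb E\sum_ht_hA_{t_h}(Q)=\mathbb E\int_0^\infty A_t(Q)\,dt=\mathbb E\sum_{\text{jumps}}\frac{|Q_{t-}|-|Q_t|}{|Q_{t-}|}\le H_n.\tag{7}$$
The first equality follows by averaging over $\theta$.

Let $R^x=\{z\in R:z_i=x_i\}$. Then $a_l(x)\le w_i+A_{t_l}(R)$, and $a_h(x)=A_{t_h}(R^x)$ for $h>l$. Given $\theta$ and the other clocks,
$$\Pr(l=h)\le(e-1)w_it_h,\qquad\Pr(l<h)\le w_it_h.$$
By (7), $\mathbb E\sum_{h\ge l}a_h(x)\le w_i(1+eH_n)$. The same holds for $y$, so (3) gives the factor $K_n$.

It remains to allow unequal sizes and unaligned species. Let $\mathcal P$ be the random partition of $Z$ produced by such clocks at time $1/\epsilon$. It keeps $x,y$ together with probability $e^{-d(x,y)/\epsilon}$. Add a point $*$ and define
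$$d_\epsilon(x,y)=\epsilon\big(1-e^{-d(x,y)/\epsilon}\big),\qquad d_\epsilon(x,*)=\epsilon/2.$$
This metric embeds isometrically in $\ell_1$. Use one coordinate $\frac\epsilon2\Pr(\mathcal P=P)\mathbf 1[x\in B]$ for each partition $P$ and cell $B\in P$, and send $*$ to zero.

Pad each site with copies of $*$ to size $n$. Since $d_\epsilon\le\min\{d,\epsilon\}$ on $Z$, two padded sites have a perfect matching of $d_\epsilon$-cost at most $W(S,S')$. Draw the lists above for $d_\epsilon$, and draw $\mathcal P$ independently. Give the species $x$ in position $j$ the role $(j,\mathcal P(x))$.

A position that holds species $x$ and $y$ at the two sites, with $d=d(x,y)$, has expected cost
$$de^{-d/\epsilon}+\epsilon(1-e^{-d/\epsilon})\le2d_\epsilon(x,y).$$
A position that holds $x$ and $*$ costs $d_\epsilon(x,*)$. Hence $\Pi\le2K_n=O(\log^2n)$. ∎

## A.3 PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* The two norms differ by a factor of at most $\sqrt p$, so we treat the Manhattan distance. Rescale $d$ and $\epsilon$ so that the smallest positive distance is one. If $\epsilon<1$, giving the $j$-th copy of $x$ the role $(x,j)$ is optimal for every pair. Assume $\epsilon\ge1$.

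Choose an integer $\lambda=\lambda(p)$ with $b:=1+2H_{\lambda^p}\le\lambda/2$, and let $g=\lfloor\log_\lambda\epsilon\rfloor$. For heights $h=0,\dots,g$, take nested grids of half-open cubes of side $\lambda^h/p$. Shift them all by one uniform vector in $[0,\lambda^g/p)^p$. A cube of height zero contains at most one point of $Z$.

A cube $B$ of height $g$ starts with positions $1,\dots,|S\cap B|$. Each cube distributes its positions among its $\lambda^p$ children by an independent serial dictatorship, in which child $B'$ has capacity $|S\cap B'|$. Every position thus reaches a species. The role of that species is the pair (starting cube, position).

Fix $S,S'$ and write $W=W(S,S')$. Let $J_B,J'_B$ be the sets of positions that reach $B$ for the two sites. Summing over cubes of height $h$, put
$$v_h=\mathbb E\sum_B\big||S\cap B|-|S'\cap B|\big|,\qquad\kappa_h=\mathbb E\sum_B|J_B\triangle J'_B|.$$
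In an optimal matching, a matched pair $x,y$ is separated at height $h$ with probability at most $p\,d(x,y)\lambda^{-h}$. An unmatched species contributes at most $1\le\epsilon\lambda^{-h}$ to $v_h$. Therefore $v_h\le2pW\lambda^{-h}$.

We have $\kappa_g=v_g$, and Lemma 1(i) gives
$$\kappa_h\le\kappa_{h+1}+2H_{\lambda^p}(\kappa_{h+1}+v_h)\le b(\kappa_{h+1}+v_h).$$
It follows that $\kappa_h\le\sum_{j=h}^gb^{j-h+1}v_j\le4pbW\lambda^{-h}$.

The unaligned species have expected cost $\epsilon v_g/2\le p\lambda W$. A role whose two paths first separate at height $h$ is counted in $\kappa_h$ and costs at most $\min\{\lambda^{h+1},\Phi\}$. The total expected cost is thus at most
$$p\lambda W+4pb\lambda W\sum_{h\ge0}\min\{1,\Phi\lambda^{-h-1}\}=O_p(\log(2\Phi))\,W.\qquad∎$$

*Proof of Corollary 1.* Profiles are integer vectors in $[0,n^2]^{30}$, so the Manhattan aspect ratio is at most $30n^2$.

The distance $\sqrt{1-\rho}$ is $1/\sqrt2$ times the Euclidean distance between centered, normalized profiles. Centering two profiles and multiplying by 30 gives integer vectors $x,y$ of norm $O(n^2)$. If $0<\rho<1$, then
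$$1-\rho\ge\frac{1-\rho^2}2=\frac{\|x\|^2\|y\|^2-\langle x,y\rangle^2}{2\|x\|^2\|y\|^2}=\Omega(n^{-8}),$$
because the numerator is a positive integer. The aspect ratio is again polynomial in $n$, and Theorem 2 applies. ∎

## A.4 PROOF OF PROPOSITION 1

Choose uniformly at random disjoint unions of guilds $R,B_1,B_2,B_3,B_4$, where $R$ has $m-2u$ guilds and each $B_i$ has $u$. The six sites $S_{ij}=R\cup B_i\cup B_j$ are indexed by the edges of $K_4$. Each of the twelve pairs of adjacent edges has the distribution that defines $D_u$. Each of the three pairs of opposite edges has the distribution that defines $D_{2u}$.

**One role.** Fix a role, and let $v_{ij}$ be the standard basis vector indexed by its content at $S_{ij}$. Put
$$\xi_1=v_{12}+v_{34},\qquad\xi_2=v_{13}+v_{24},\qquad\xi_3=v_{14}+v_{23}.$$
Let $A$ and $O$ count the adjacent and the opposite pairs on which the content differs. Then $A=12-\sum_{a<b}\langle\xi_a,\xi_b\rangle$ and $2O=12-\sum_a\|\xi_a\|^2$. Therefore
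$$A-2O=\frac12\sum_{a<b}\|\xi_a-\xi_b\|^2.$$

Call the role *flat* if $\xi_1=\xi_2=\xi_3$. Otherwise, at least two of the differences are nonzero integer vectors with coordinate sum zero, and so $A-2O\ge2$. Let $N_1$ be the number of non-flat roles. Summing over roles and averaging gives
$$12D_u-6D_{2u}\ge2\,\mathbb EN_1.\tag{8}$$

**Counting flat roles.** A flat role is either constant or has two contents, each appearing once in every opposite pair. A choice of one edge from each opposite pair of $K_4$ is a star or a triangle, and the complement of a star is a triangle. Every flat role thus has one content on all three sites of some triangle. Call this content its *default*.

The three sites of a triangle intersect in $R$, so a default is either a point of $R$ or "vacant". Any two triangles of $K_4$ share an edge, and at that site a point holds only one role. Hence each point of $R$ is the default of at most one role. At most $(m-2u)k$ flat roles have a default in $R$.

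Let $N_0$ count the non-constant flat roles with default "vacant". Each is occupied at exactly three sites, including exactly one of $S_{12}$ and $S_{34}$. Thus $\mathbb EN_0\le U_{2u}$. Counting occupied (site, role) pairs gives
$$6mk\le6(m-2u)k+3N_0+6N_1.$$
So $2\,\mathbb EN_1\ge\max\{0,4uk-U_{2u}\}$. Dividing (8) by $12u$ proves (4).

**Summing over scales.** Replacing guilds one at a time in random order shows that $U_{2u}\le2uU_1$. Also $D_u\ge uk$, since the role of every removed point changes its content. Summing (4) over $u=1,2,4,\dots,2^{L-1}$ gives $D_1\ge k+L(k/3-U_1/6)$, which is (5). ∎

## A.5 PROOFS OF PROPOSITION 2 AND COROLLARY 2

*Proof of Proposition 2.* Giving the $j$-th copy of $x$ the role $(x,j)$ costs at most $\epsilon W$. Together with (6), this gives the upper bound.

For the lower bound, take $k=1$ and $m=n$. Sites that differ by one replacement have $W=1$. Under any transitive family, their mean cost is
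$$(D_1-U_1)+\epsilon U_1/2\ge\max\{D_1,\ \epsilon U_1/2\}.$$
If $U_1\ge1$, this is at least $\epsilon/2$. Otherwise (5) gives $D_1\ge1+L/6$. Averaging over a random family proves $\Pi\ge\min\{\epsilon/2,\ 1+L/6\}$. ∎

*Proof of Corollary 2.* Fix the random bits and treat cells as roles, with $k=1$ and $m=n$. Each layout has $s$ vacant cells, so $U_{2u}\le2s$. The right side of (4) is then at least $1/6$ for $u\ge s+1$, and it is nonnegative for smaller $u$.

At least $\log_2\frac n{s+1}-2$ powers of two lie in $[s+1,n/2]$. Hence
$$D_1\ge1+\frac16\Big(\log_2\frac n{s+1}-2\Big)\ge\frac16\log_2\frac n{s+1}.$$
After averaging over the random bits, some replacement has at least this expected cost. A replacement consists of a deletion and an insertion, and one of the two has at least half of that cost. ∎

## A.6 PROOF OF PROPOSITION 3

Fix a transitive family. Let $x,y,x_2,\dots,x_m$ be independent uniform guilds, and let $x'$ be obtained from $x$ by one step of the chain. Put $R=x_2+\dots+x_m$. By property 3, there are at least $1/\beta\ge2m$ guilds.

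For a guild $z$, the *record* of a role is its content at $R+z$, with all points outside $R$ replaced by one symbol "new". Define $\Delta_R(z,z')$ as the number of roles whose records differ, plus $L/6$ times the number of roles vacant at exactly one of $R+z$ and $R+z'$. Then
$$0\le\Delta_R\le2mk(1+L/6)\le3mkL.$$

For fixed $R$, this is a weighted Hamming distance, hence a squared Euclidean distance. The spectral gap therefore gives
$$\mathbb E\,\Delta_R(x,x')\ge\gamma\,\mathbb E\,\Delta_R(x,y).\tag{9}$$

**An unrelated guild.** With probability at least $1-m^2\beta\ge1/2$, the guilds $x,y,x_2,\dots,x_m$ are distinct. Conditionally on this event, $(R+x,R+y)$ has the distribution that defines $D_1$. Different contents then give different records unless both are "new", which happens for at most $k$ roles. By (5),
$$\mathbb E\,\Delta_R(x,y)\ge\frac12\Big(D_1-k+\frac L6U_1\Big)\ge\frac{kL}6.\tag{10}$$

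**A neighboring guild.** Except with probability at most $m^2\beta$, the guilds $x_2,\dots,x_m$ are at distance at least $r$ from each other, from $x$ and from $x'$. Suppose this holds.

A role that is occupied at both $R+x$ and $R+x'$ and has different records holds two distinct points, at least one of them in $R$. By property 2 and the separation of the guilds, it costs at least $r$. A role vacant at exactly one site costs $\epsilon/2\ge r(1+L/6)$. The alignment therefore costs at least $r\Delta_R(x,x')$.

Combining this with (9) and (10),
$$\mathbb E\,c(T^{R+x,R+x'})\ge r\Big(\frac{\gamma kL}6-3m^3\beta kL\Big)=\frac{\gamma rkL}{12}.$$
This holds for every transitive family, and hence for every random one. By property 1, $W(R+x,R+x')\le k$ always. Thus $\Pi\ge\gamma rL/12$. ∎

## A.7 PROOF OF THEOREM 1: LOWER BOUNDS

Scaling $d$ and $\epsilon$ together leaves $\Pi$ unchanged, and each class of pools is closed under scaling. We may therefore choose $\epsilon$ as large as needed. Since $\Pi\ge1$, we may also assume that $n$ is large in (b) and that $M$ is large in (c).

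**(a)** This follows from Proposition 2.

**(b)** Let $q$ be the largest multiple of 20 with $2^{11q/20}\le n$. Let $Z=\mathbb F_2^q$ with the Hamming distance. A ball of radius $q/20$ has at most $2^{0.3q}$ points, since the binary entropy of $1/20$ is less than $0.3$.

A uniformly random subspace $V$ of dimension $q/2$ contains a given nonzero vector with probability at most $2^{-q/2}$, and so does $V^\perp$. By a union bound, we can fix $V$ so that both $V$ and $V^\perp$ have minimum weight greater than $q/20$.

Take the cosets of $V$ as guilds, so $k=2^{q/2}$. Put $r=q/20$ and $m=2^{q/20}$, so that $mk\le n$. We check the three properties in Proposition 3.

1. A step adds a uniformly random coordinate vector, which moves each point by one. The eigenvalues are $1-2|w|/q$ for $w\in V^\perp$, so $\gamma=1/10$ is admissible.
2. Points of one coset are separated by the minimum weight of $V$.
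3. Two independent cosets are within distance $r$ with probability at most $2^{0.3q-q/2}=2^{-q/5}$. This is at most $\gamma/(36m^3)$ once $q\ge180$.

Hence
$$\Pi\ge\frac1{120}\Big(\frac q{20}\Big)^2=\Omega(\log^2n).$$
With the Euclidean distance on the same cube, take $r=\sqrt{q/20}$. This gives the bound $\Omega(\log^{3/2}n)$ quoted in Section 5.

**(c)** There is a constant $\gamma>0$ such that 3-regular graphs with spectral gap at least $\gamma$ exist for all large even orders (Hoory et al., 2006). Take one of order $M'\in\{M-1,M\}$, with its path metric and simple random walk.

Let the guilds be single vertices, and put $r=\lfloor\frac12\log_2M'\rfloor$ and $m=\min\{n,\lfloor (M')^{1/7}\rfloor\}$. Two independent vertices are at distance less than $r$ with probability at most $2/\sqrt{M'}$. For large $M$ this is at most $\gamma/(36m^3)$. Since $2\le n\le M$, we have $m\ge2$ and $\log m=\Omega(\log n)$. Proposition 3 now gives $\Pi=\Omega(\log n\log M)$. ∎
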